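# Optimal Dithering for Quantized Tensor Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—A low-tubal-rank tensor is sparsely corrupted, dithered, and quantized entrywise to $K$ levels. The decoder knows the dither distribution but not the dither values. We determine how accurately the tensor can be recovered when the boundaries and the dither distribution are chosen optimally, and find that $K$ enters the exponent of the error. Let $\nu$ be the number of degrees of freedom per observation and $\rho$ the corrupted fraction. With one observation per entry, the minimax error of a typical entry is, up to one logarithm, the result of applying $\Delta\mapsto\max\{\rho\Delta,\sqrt{\nu\Delta}\}$ exactly $K-1$ times to $\Delta=1$. The familiar rate $\nu^{1/2}$ thus becomes $\nu^{3/4}$ with three levels and $\nu^{7/8}$ with four. With $W$ repeated dithers, a polynomial-time algorithm attains the optimal decay $W^{-(1-2^{1-K})}$ of the Frobenius error, up to a logarithm. Randomly located corruptions leave an optimal error floor of $\rho^{K-1}$, with leading constant one, and logarithmically many levels remove any fraction below one half. For the tensor nuclear norm ball we give an efficient, nearly optimal method with a cube-root rate in mean absolute error.**

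***Index Terms*—Low-tubal-rank tensor, multi-level quantization, dither design, minimax rate, sparse corruption.**

## I. Introduction

Robust principal component analysis splits a data matrix into a low-rank part and a sparse part [2]. Its tensor version does the same for arrays of low tubal rank [3]. When entries are stored with only a few bits, a random dither is added before quantization to keep the problem well posed [4]–[6].

Wang, Hou, and Eldar [1] combined these ingredients in quantized tensor robust PCA (Q-TRPCA). One observes $W$ independently dithered, $K$-level quantized copies of $\mathcal L+\mathcal C$, where $\mathcal L$ has tubal rank $r$ and $\mathcal C$ is sparse. For few corruptions they obtained an error of order $\sqrt{r/(nW)}$, up to a logarithm, where $n$ is the smaller side of a frontal slice. They also proved a lower bound of that order for unquantized data in Gaussian noise.

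Their analysis leaves the role of $K$ unexplained. As they point out, its constant for logistic dither is best at $K=2$, although their experiments improve as $K$ grows. The experiments also tune the dither by hand, and they reach 40% corruption, where the bounds do not predict a small error.

Since the dither is added on purpose, its distribution is ours to choose, as are the boundaries. We keep the measurement model of [1] and optimize over both. Our contributions are the following.

- We find the minimax error of a typical entry, up to one logarithm, for every fixed $K$ (Theorems 1 and 2). Each additional level improves the exponents of both the statistical error and the corruption error. Three levels already beat every log-concave design, the class assumed in [1], by a polynomial factor.
- For the Frobenius loss and parameter set of [1], the optimal exponent of $W$ is $1-2^{1-K}$. It is attained in polynomial time (Theorem 3).
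- For randomly located corruptions, we find the optimal Frobenius error floor, including its leading constant. A logarithmic number of levels is necessary and sufficient to retain a nearly square-root rate at any fixed corruption rate in $(0,1/2)$ (Theorem 4).
- On the nuclear norm ball of [1], a polynomial-time algorithm with polylogarithmically many levels has mean absolute error $\tilde O((r/n)^{1/3})$ at any corruption rate below $1/2$. This is nearly optimal even without corruption (Theorem 5).

None of these results needs incoherence or a condition number.

Earlier work on multi-level low-rank recovery [6]–[10] fixes the link or uses a uniform dither. For exact low rank it obtains square-root rates, with $K$ affecting the prefactor. It is remarked in [9] that nearly coincident boundaries reduce the effective number of levels. Our optimal design relies on exactly such boundaries.

Dither and quantizer design for a scalar parameter has been studied through Cramér–Rao bounds [11]–[13]. For one-bit robust mean estimation, [14] obtains an error linear in the corrupted fraction. Corruption that precedes known noise is called mean-shift contamination, and for unquantized data it is known to be milder than arbitrary contamination [15], [16].

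Rates faster than the square root are known when the decoder sees the dither [17] or when the quantizer is not monotone [18]. Neither is allowed here. The general idea of refining a coarse reading by a folded fine one goes back to Shannon [19] and is used in distributed estimation [20]. We show how far it can be carried by a single ordinary quantizer with a hidden dither. Other borrowed tools are credited where they are used.

Section II fixes notation and Section III formulates the problem. Section IV states the results, Section V gives the efficient algorithms, and Section VI concludes. All proofs are in the Appendix.

## II. Overview of the Tensor Algebraic Framework

### A. Notations

Tensors are real and of size $n_1\times n_2\times n_3$. Their entries are indexed by a single letter $e$. We put
$$N=n_1n_2n_3,\quad n=\min\{n_1,n_2\},\quad d=(n_1+n_2)n_3,\quad k=K-1\ge1,$$
and assume $1\le r\le n$. The norms $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_0$ counts nonzero entries. Constants $c,C>0$ are absolute, while $c_K,C_K>0$ depend only on $K$.

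For discrete laws, $\mathrm{TV}$ is the total variation distance and $d_H^2(P,P')=\sum_l(\sqrt{p_l}-\sqrt{p'_l})^2$. We use the standard bounds
$$\mathrm{TV}(P^{\otimes \ell},P'^{\otimes \ell})\le\min\{\ell\,\mathrm{TV}(P,P'),\ \sqrt \ell\,d_H(P,P')\}.\tag{1}$$

### B. T-product and T-SVD

We recall the following from [3], [21]. The *Fourier slices* of a tensor are its frontal slices after a unitary discrete Fourier transform along the third mode. The tubal rank $\mathrm{rank_t}$ is their largest rank. Truncating the SVD of each Fourier slice gives a best approximation of tubal rank at most $r$, called the truncated t-SVD.

A tensor of tubal rank at most $r$ is a t-product $\mathcal U*\mathcal V$ with inner dimension $r$. Its entries are therefore quadratic polynomials in $rd$ real variables.

The tensor nuclear norm is $\|\mathcal L\|_*=\|\mathrm{bcirc}(\mathcal L)\|_*/n_3$, where $\mathrm{bcirc}(\mathcal L)$ is the block circulant matrix of the frontal slices. It satisfies $\|\mathcal L\|_*\le\sqrt{\mathrm{rank_t}(\mathcal L)}\,\|\mathcal L\|_F$.

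## III. Quantized Tensor Robust PCA

### A. The Model and Known Bounds

Given boundaries $-\infty=\omega_0<\omega_1<\dots<\omega_K=\infty$, let $Q(x)=l$ for $\omega_{l-1}<x\le\omega_l$. The observations are
$$\mathcal Y^t_e=Q(\mathcal L_e+\mathcal C_e+\mathcal N^t_e),\qquad t\in[W].\tag{2}$$
The dithers $\mathcal N_e^t$ are unobserved, independent of $\mathcal C$, and i.i.d. with distribution function $g$. An input $x$ produces level $l$ with probability $f_l(x)=g(\omega_l-x)-g(\omega_{l-1}-x)$. We write $P_x$ for this law.

The parameter sets of [1] are built from
$$\mathbb L_r=\{\mathcal L:\mathrm{rank_t}(\mathcal L)\le r,\ \|\mathcal L\|_\infty\le\alpha\},\qquad \mathbb L_r^*=\{\mathcal L:\|\mathcal L\|_*\le\alpha\sqrt{rN},\ \|\mathcal L\|_\infty\le\alpha\}.$$
For an integer $0\le s\le N$, let
$$\mathbb K_{r,s}=\{(\mathcal L,\mathcal C):\mathcal L\in\mathbb L_r,\ \|\mathcal C\|_0\le s,\ \|\mathcal C\|_\infty\le\alpha\}.$$

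For fixed strictly log-concave $f_l$, the root mean square error obtained in [1] on $\mathbb K_{r,s}$ has order $\sqrt{r\log d/(nW)}+\sqrt{s/N}$. On the nuclear norm ball it has order $(r\log^2d/(nW))^{1/4}$ when $s=O(\sqrt N)$.

### B. Problem Formulation

A *design* is a choice of the boundaries and of $g$. It may depend on the dimensions and the other problem parameters, but not on the data. It is the same for every entry and every copy. We call it *log-concave* if every $f_l$ is log-concave.

Besides $\mathbb K_{r,s}$, we consider *random corruption at rate $\rho$*. This means that $\mathcal C$ has independent entries, $\mathbb P(\mathcal C_e\ne0)\le\rho$, and $\|\mathcal L+\mathcal C\|_\infty\le2\alpha$. The law of $\mathcal C_e$ is unknown and may depend arbitrarily on $e$ and $\mathcal L$.

On $\mathbb K_{r,s}$ a few entries can dominate the Frobenius error, since $r$ whole slices of $\mathcal L$ may be arbitrary. We therefore also use the error of a typical entry,
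$$\mathrm{err}_\eta=\min\big\{t\ge0:\ |\hat{\mathcal L}_e-\mathcal L_e|\le t\text{ for all but at most }\eta N\text{ entries}\big\}.$$

We ask two questions.

(P1) What is the smallest error over all $K$-level designs and all estimators, and how does it depend on $K$ and $W$?

(P2) How much corruption can $K$ levels absorb?

## IV. Main Theoretical Results

### A. The Design Principle

For $\nu>0$ and $\rho\ge0$, define $\Delta_j=\Delta_j(\nu,\rho)$ by
$$\Delta_0=1,\qquad \Delta_j=\max\big\{\rho\Delta_{j-1},\ \sqrt{\nu\Delta_{j-1}}\big\}.\tag{3}$$
The function $\Delta_k$ is nondecreasing in both arguments. For $a\ge1$, induction gives
$$\Delta_k(a\nu,\rho)\le a\Delta_k(\nu,\rho),\qquad\Delta_k(a\nu,a\rho)\le a^k\Delta_k(\nu,\rho).\tag{4}$$

If $\nu,\rho\le1$, the sequence is nonincreasing and stays at least $\nu$. The first branch of (3) is the larger one exactly when $\rho^2\Delta_{j-1}>\nu$, so it is used only in an initial run of steps. Hence
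$$\Delta_k(\nu,\rho)=\max_{0\le i\le k}\ \nu^{1-2^{i-k}}\rho^{\,i2^{i-k}}.$$

| Levels | $\Delta_{K-1}(\nu,\rho)$ |
|---|---|
| $K=2$ | $\max\{\nu^{1/2},\ \rho\}$ |
| $K=3$ | $\max\{\nu^{3/4},\ \nu^{1/2}\rho^{1/2},\ \rho^2\}$ |
| $K=4$ | $\max\{\nu^{7/8},\ \nu^{3/4}\rho^{1/4},\ \nu^{1/2}\rho,\ \rho^3\}$ |

The intuition behind (3) is as follows. Suppose that an input is already known to accuracy $\Delta$. Place a new boundary at distance about $\Delta$ from an old one, and let the dither density oscillate at that scale. The narrow level between the two boundaries has probability of order $\Delta$, and this probability has slope of order one in the input.

Because the level is rare, $1/\nu$ observations estimate its probability to accuracy $\sqrt{\nu\Delta}$. A corrupted entry passes through the same dither, so it also produces this level with probability $O(\Delta)$. The resulting bias is only $O(\rho\Delta)$.

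Appendix A builds one dither distribution that does this at $k$ scales simultaneously. Appendix B shows that no design does better.

### B. Recovery Guarantees and Lower Bounds

In the first two theorems,
$$\nu=\frac{r}{\eta nW},\qquad \rho=\frac{s}{\eta N}.$$

**Theorem 1.** *Let $\eta\in(0,1)$. There are a $K$-level design and an estimator such that, for every $(\mathcal L,\mathcal C)\in\mathbb K_{r,s}$, with probability at least $1-e^{-d}$,*
$$\mathrm{err}_\eta\le C_K\,\alpha\,\Delta_{K-1}\big(\nu\log(2nW/r),\ \rho\big).$$

**Theorem 2.** *Let $0<\eta\le1/9$, $r\le\eta n$ and $s\le\eta N$. Suppose that $W=1$ or $\rho^2\le\nu$. For every $K$-level design and every estimator there is $(\mathcal L,\mathcal C)\in\mathbb K_{r,s}$ such that, with probability at least $1/4$,*
$$\mathrm{err}_\eta\ge c_K\,\alpha\,\Delta_{K-1}(\nu,\rho).$$
*For a log-concave design, the statement also holds with $c\alpha\sqrt\nu/K$ on the right.*

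By (4), the general upper and lower bounds differ by at most a factor $C_K\log(2nW/r)$. Without corruption, the optimal exponent of $r/(nW)$ is
$$\beta=1-2^{1-K}.$$
It equals $1/2$ only for one-bit quantization. This does not conflict with the lower bound in [1], which fixes Gaussian noise.

The same exponent governs repeated dithering under the Frobenius loss.

**Theorem 3.** *There is a $K$-level design for which Algorithm 1 runs in polynomial time and satisfies*
$$\sup_{\mathbb K_{r,s}}\frac{\mathbb E\|\hat{\mathcal L}-\mathcal L\|_F^2}{N}\le C_K\alpha^2\left[\frac rn\Big(\frac{\log(2nW)}{W}\Big)^{2\beta}+\frac sN\right].$$
*For every $K$-level design and every estimator, the left side is at least*
$$c_K\alpha^2\Big[\frac rn\,W^{-2\beta}+\frac sN\Big].$$

The term $s/N$ arises because arbitrarily placed corruptions can erase whole slices. With random locations, the Frobenius error benefits from every additional level.

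**Theorem 4.** *Let $W=1$, and let the corruption be random at rate $\rho\in(0,1/2)$.*

*(i) For every integer $m$ with $2\le m<1/\rho$, there are a $K$-level design and an estimator such that, for every $\mathcal L\in\mathbb L_r$ and every such corruption, with probability at least $1-e^{-d}$,*
$$\frac{\|\hat{\mathcal L}-\mathcal L\|_F}{\sqrt N}\le\frac{\alpha}{m^{K-1}}+\frac{C\alpha}{1-m\rho}\sqrt{\frac{Kr\log(m^{K-1}n/r)}{n}}.$$

*(ii) For every $K$-level design and every estimator, some $\mathcal L\in\mathbb L_1$ and some such corruption give*
$$\frac{\mathbb E\|\hat{\mathcal L}-\mathcal L\|_F}{\sqrt N}\ge\alpha\rho^{K-1}.$$

As $n/r\to\infty$, the optimal error therefore lies between $\alpha\rho^{K-1}$ and $\alpha(\lceil1/\rho\rceil-1)^{-(K-1)}$. The ratio of these bounds tends to one as $\rho\to0$. It also tends to one as $\rho$ increases to any of $1/2,1/3,\dots$.

Taking $m=2$ and $K-1=\lceil\frac12\log_2(2n/r)\rceil$ gives the error bound
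$$\frac{C\alpha}{1-2\rho}\sqrt{\frac rn}\,\log\frac{2n}r.$$
This uses only $O(\log\log n)$ bits per entry. By (ii), such an error requires a number of levels of order $\log(n/r)$ when $\rho$ is fixed.

The estimators in Theorems 1 and 4 search an exponentially large set. The last theorem handles a constant corruption rate efficiently and does not require exact low rank.

**Theorem 5.** *Let $W=1$.*

*(i) Let $\rho<1/2$ and $\gamma=1-2\rho$. There is a design with $K\le C\gamma^{-2}\log^3d$ levels for which Algorithm 2 runs in time polynomial in $N$ and $1/\gamma$ and satisfies*
$$\frac{\mathbb E\|\hat{\mathcal L}-\mathcal L\|_1}{N}\le\frac{C\alpha}{\gamma}\Big(\frac rn\Big)^{1/3}\log d$$
*for every $\mathcal L\in\mathbb L_r^*$ and every random corruption at rate $\rho$.*

*(ii) Let $2K^2r\le n$ and $\mathcal C=0$. For every $K$-level design and every estimator, the left side is at least $c\alpha(r/(Kn))^{1/3}$ for some $\mathcal L\in\mathbb L_r^*$. For a log-concave design, it is at least $c\alpha(r/(K^2n))^{1/4}$ for some such $\mathcal L$.*

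## V. Q-TRPCA Algorithms

From here on we rescale so that $\alpha=1$. Running times count arithmetic operations and matrix decompositions.

### A. Entrywise Decoding Followed by T-SVD

Use the design of Lemma 1 in Appendix A with parameters $(A\log(2nW)/W,\,0)$, where $A$ is a large constant depending on $K$. The lemma supplies statistics $b_1,\dots,b_k$ and their piecewise affine means $B_j(x)$.

**Algorithm 1**

1. For each entry $e$, compute $\bar b_j=W^{-1}\sum_tb_j(\mathcal Y_e^t)$ for $j\in[k]$.
2. Look for $\tilde x\in(-3,3]$ with $\max_j|\bar b_j-B_j(\tilde x)|<1/2$.
3. If one exists, set $\hat{\mathcal X}_e=\tilde x+(\bar b_k-B_k(\tilde x))/\theta$, where $\theta$ is the slope of $B_k$ on the piece containing $\tilde x$. Otherwise set $\hat{\mathcal X}_e=0$.
4. Return the truncated t-SVD of $\hat{\mathcal X}$ at tubal rank $r$.

Step 2 solves linear inequalities in one variable on each of at most $W$ intervals.

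If $A\log(2nW)/W>2^{-2^k}$, the lemma does not apply. We then use a uniform dither on $[-2,2]$ and a boundary at zero. We set $\hat{\mathcal X}_e=\pm2$ according to the side of zero reported by $\mathcal Y_e^1$, and go to Step 4.

### B. One-Pass Recovery on the Nuclear Norm Ball

Use the design and score $\psi$ of Lemma 6 in Appendix E, with $M=2^\kappa$ the largest power of two not exceeding $\mu_0=(n/r)^{1/3}/\log d$. If $\mu_0<4$, simply return zero.

Let $\boldsymbol B_e$ be the block circulant matrix of the tensor with a single one at entry $e$. Put
$$\boldsymbol H_e=\begin{bmatrix}0&\boldsymbol B_e\\ \boldsymbol B_e^T&0\end{bmatrix},\qquad R=\sqrt{rN},\qquad V=50M\kappa^2,\qquad\lambda=\sqrt{\frac{n\log d}{VN}}.$$

**Algorithm 2**

Start with $\boldsymbol S=0\in\mathbb R^{d\times d}$. For each entry $e$, in any fixed order:

1. Set $\boldsymbol P=e^{\boldsymbol S}/\operatorname{tr}e^{\boldsymbol S}$ and $\hat x_e=R\langle\boldsymbol P,\boldsymbol H_e\rangle$.
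2. Output $\hat{\mathcal L}_e$, the point of $[-1,1]$ nearest to $\hat x_e$.
3. Set $\psi_e=\psi(\mathcal Y_e,\hat x_e)$ if $|\hat x_e|\le1$, and $\psi_e=\operatorname{sign}(\hat x_e)$ otherwise.
4. Replace $\boldsymbol S$ by $\boldsymbol S-\lambda\psi_e\boldsymbol H_e-\lambda^2\psi_e^2\boldsymbol H_e^2$.

The update is a known matrix multiplicative weights rule [28], [29], and online methods have been used against bounded label noise in [30]. The new ingredient is a design that supplies a low-variance estimate of the sign of the residual.

## VI. Conclusion and Future Work

With an optimal design, every quantization level in Q-TRPCA improves the exponents of the error. The square-root rate is forced by one-bit quantization and by log-concavity, but not by hiding the dither.

Several questions remain open.

- We do not know whether the rates of Theorems 1 and 4 can be reached in polynomial time.
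- Theorem 2 does not cover $W>1$ together with $\rho^2>\nu$.
- The constants $C_K$ and $c_K$ have not been optimized.
- Our designs assume bounded corruptions that precede the dither, and no further analog noise. The optimal rates without these assumptions are not determined here.

## Appendix

We repeatedly use the following consequence of $e^u\le1+u+u^2$ for $|u|\le1$:
$$\mathbb Ee^U\le\exp(\mathbb EU+\mathbb EU^2)\qquad\text{whenever }|U|\le1.\tag{5}$$
A design may be specified after an increasing affine change of the input variable.

### A. Proof of Theorem 1

**Lemma 1.** *Let $0<\nu\le2^{-2^k}$, $0\le\rho\le1/2$ and $V=2\cdot4^k/\nu$. There exist a $K$-level design, functions $b_1,\dots,b_k:[K]\to[0,V]$, a partition of $(-3,3]$ into at most $1/\nu$ intervals called cells, and a number $\varepsilon$ with*
$$6\nu\le\varepsilon\le\min\{3,\ 6\cdot2^k\Delta_k(\nu,\rho)\},$$
*such that $B_j(x)=\mathbb E_{P_x}b_j$ has the following properties on $(-3,3]$.*

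*(i) $\mathbb E_{P_x}b_j^2\le V$ and $0\le\rho B_j(x)\le2^k$.*

*(ii) On each cell, $B_j$ is affine with slope at most $1/\varepsilon$ in absolute value. Equality holds for $j=k$.*

*(iii) If $x$ and $x'$ lie in different cells, then $\max_j|B_j(x)-B_j(x')|\ge1$.*

*Proof.* **Scales.** Let $\delta_0=1$. Let $\delta_j$ be the least integer power of two that is at least $\max\{\rho\delta_{j-1},\sqrt{\nu\delta_{j-1}}\}$. Induction gives $\Delta_j\le\delta_j\le2^j\Delta_j$.

Since $\delta_{j-1}\ge\nu^{1-2^{1-j}}$, we have $\sqrt{\nu/\delta_{j-1}}\le\nu^{2^{-j}}\le1/2$. Hence $\delta_j\le\delta_{j-1}/2$ for $j\le k$. Put
$$\varepsilon=6\delta_k,\qquad w_j=\delta_{j-1}/\delta_{k-1}\quad(1\le j\le k+1).$$
Then $w_k=1$, $w_1\le1/\nu$, and every ratio $w_j/w_{j+1}$ is an even integer.

Use the variable $z=w_1(x+3)/6\in(0,w_1]$. The cells are the intervals on which $v=\lceil z\rceil$ is constant.

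**Design.** For $k\ge2$, define
$$\sigma_j(t)=\lfloor t/w_j\rfloor\bmod2,\qquad f(t)=\frac12+\sum_{j=2}^{k-1}2^{-j}\sigma_j(t).$$
Let $\mu$ be the measure on $[0,2w_1)$ with an atom of mass $f(t)$ at every integer $t$, plus the density $2^{-k}\sigma_k(t)$. For $k=1$, let $\mu$ instead have density $1/2$ on $[0,2)$. In both cases, every half-open unit interval has mass at most one.

Let $T$ have law $\mu/(2w_1)$, with the remaining mass placed at $2w_1$. The dither is $-T$, and the $k$ boundaries are $-w_2<\dots<-w_k<0$.

The output level determines whether $T$ lies in each of the windows
$$I_1=[0,z),\qquad I_j=[z,z+w_j)\quad(2\le j\le k).$$
Set
$$h_j=2^{-k}\frac{w_{j+1}}{w_j},\qquad b_j=\frac{2w_1}{w_jh_j}\mathbb 1\{T\in I_j\},\qquad A_j(z)=\frac{\mu(I_j)}{w_j}\in[0,1].$$
Then $B_j=A_j/h_j$.

**Property (i).** By the choice of $\delta_j$, we have $2^{-k}\rho\le h_j\le1$ and $h_j^2\delta_{j-1}\ge4^{-k}\nu$. Since $w_j/w_1=\delta_{j-1}$, both $b_j$ and $\mathbb Eb_j^2$ are at most $2/(\delta_{j-1}h_j^2)\le V$. Also $\rho B_j\le\rho/h_j\le2^k$.

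**Property (ii).** For $k=1$ there is one cell and $A_1=z/2$, so (ii) and (iii) hold. Let $k\ge2$. Then
$$A_k(z)=f(v)+2^{-k}\int_z^{z+1}\sigma_k(t)\,dt,\tag{6}$$
which has slope $\pm2^{-k}$ on each cell. For $1<j<k$ the integer $w_j$ is even, so
$$A_j(z)=\frac1{w_j}\sum_{t=v}^{v+w_j-1}f(t)+2^{-k-1}.\tag{7}$$
This is constant on each cell. Finally, $A_1$ has slope $0$ or $2^{-k}/w_1$ on each cell. Dividing by $h_j$ and returning to the variable $x$ gives (ii).

**Property (iii).** Let $v\ne v'$. The values of $f$ are multiples of $2^{1-k}$, and the integral in (6) lies in $[0,1]$. If $f(v)\ne f(v')$, then $|A_k(z)-A_k(z')|\ge2^{-k}\ge h_k$, as required.

Otherwise $\sigma_l(v)=\sigma_l(v')$ for $2\le l<k$. Let $j+1$ be the least index in $\{2,\dots,k\}$ with $\lfloor v/w_{j+1}\rfloor\ne\lfloor v'/w_{j+1}\rfloor$. Then
$$|v-v'|\ge w_{j+1}.$$
This is immediate if $j+1=k$. If $j+1<k$, it holds because the two distinct quotients have the same parity.

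If $j=1$, then $f\ge1/2$ gives $|A_1(z)-A_1(z')|\ge|v-v'|/(2w_1)\ge h_1$.

If $j>1$, then $\lfloor v/w_j\rfloor=\lfloor v'/w_j\rfloor$. By (7), raising the cell index from $t$ to $t+1$ changes $A_j$ by $(f(t+w_j)-f(t))/w_j$. In this numerator:

- the terms with $l>j$ vanish by periodicity;
- the term with $l=j$ equals $\pm2^{-j}$;
- the terms with $l<j$ are even multiples of $2^{-j}$.

All of these terms depend only on $\lfloor t/w_j\rfloor$. The increments between $v$ and $v'$ are therefore equal to one another and have size at least $2^{-j}/w_j$. Hence $|A_j(z)-A_j(z')|\ge2^{-j}w_{j+1}/w_j\ge h_j$. □

The next lemma adapts a counting argument for low-rank matrices [25].

**Lemma 2.** *Partition $[-1,1]$ into $M$ intervals. Let $[\mathcal L]$ be the tensor obtained by replacing each entry by the midpoint of its interval. Then $\mathbb S=\{[\mathcal L]:\mathcal L\in\mathbb L_r\}$ satisfies*
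$$\log|\mathbb S|\le H:=\frac{2rN}{n}\log\frac{32eMn}{r},$$
*and $H\ge d$.*

*Proof.* By Warren's theorem [23], in the form given in [24], a family of $q\ge p$ quadratic polynomials in $p$ real variables has at most $(16eq/p)^p$ sign vectors in $\{-,0,+\}^q$.

The tensor $[\mathcal L]$ is determined by the signs of $(\mathcal U*\mathcal V)_e-a$, where $a$ runs over the $M+1$ endpoints. Take $q=(M+1)N$ and $p=rd$, and note that $rN/n\le p\le2rN/n\le q$. □

We select an element of $\mathbb S$ by pairwise tests, in the manner of Le Cam and Birgé [22].

**Lemma 3.** *Let $\log|\mathbb S|\le H$, and let $\Phi$ be a random antisymmetric function on $\mathbb S\times\mathbb S$. Let $\hat S$ minimize $\max_{S'}\Phi(S,S')$ over $S\in\mathbb S$. Suppose that, for some $S^*\in\mathbb S$, some $\theta\ge0$ and some function $\Lambda\ge0$,*
$$\mathbb Ee^{\Phi(S^*,S')}\le e^{\theta-\Lambda(S')}\quad\text{for all }S'\in\mathbb S.$$
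*Then $\Lambda(\hat S)\le2\theta+4H$ with probability at least $1-e^{-H}$.*

*Proof.* By Markov's inequality and a union bound, with the stated probability $\Phi(S^*,S')\le\theta+2H-\Lambda(S')$ for all $S'$. On this event,
$$\Lambda(\hat S)-\theta-2H\le\Phi(\hat S,S^*)\le\max_{S'}\Phi(\hat S,S')\le\max_{S'}\Phi(S^*,S')\le\theta+2H.\qquad□$$

*Proof of Theorem 1.* Put $\nu'=A\nu\log(2nW/r)$ and $\rho'=A\rho$, where $A\ge1$ is chosen below. If $\nu'>2^{-2^k}$ or $\rho'>1/2$, then $\Delta_k(\nu',\rho')\ge c_K$, and the estimate zero suffices by (4).

Otherwise, take the design of Lemma 1 for $(\nu',\rho')$. Subdivide its cells to partition $[-1,1]$ into intervals of length at most $\varepsilon/2$. This needs
$$M\le1/\nu'+4/\varepsilon\le 3nW/r$$
intervals. Take $\mathbb S$ from Lemma 2 and $S^*=[\mathcal L]$.

For each unordered pair of midpoints with $|u-u'|\ge\varepsilon$, properties (ii) and (iii) give an index $j$ with $|B_j(u')-B_j(u)|\ge1$. Fix such an index and define
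$$\varphi_{u,u'}(y)=\operatorname{sign}\big(B_j(u')-B_j(u)\big)\Big(b_j(y)-\frac{B_j(u)+B_j(u')}2\Big).$$
For all other pairs put $\varphi_{u,u'}=0$. With $\lambda=1/(8V)$, the function
$$\Phi(S,S')=\lambda\sum_{e,t}\varphi_{S_e,S'_e}(\mathcal Y_e^t)$$
is antisymmetric. The estimate is the minimizer $\hat S$ of Lemma 3.

Let $D(S')$ be the number of entries with $|S'_e-S^*_e|\ge\varepsilon$, and consider such an entry. If it is uncorrupted, then $|B_j(\mathcal L_e)-B_j(S_e^*)|\le1/4$, so $\mathbb E\varphi\le-1/4$. If it is corrupted, property (i) gives $\mathbb E\varphi\le2^k/\rho'$.

By (5), $\mathbb Ee^{\lambda\varphi}\le\exp(\lambda\mathbb E\varphi+\lambda/8)$. Independence then yields
$$\log\mathbb Ee^{\Phi(S^*,S')}\le\lambda W\Big(-\frac{D(S')}8+\frac{2^{k+1}s}{\rho'}\Big),$$
where the last term is absent if $s=0$. By Lemma 3, with probability at least $1-e^{-d}$,
$$D(\hat S)\le\frac{2^{k+5}s}{\rho'}+\frac{256VH}{W}\le\frac{C4^k}{A}\,\eta N.$$
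Here we used $\log(32eMn/r)\le C\log(2nW/r)$.

Choose $A=C4^k$. Then all but $\eta N$ entries of $\hat S$ are within $2\varepsilon$ of $\mathcal L$. The bound on $\varepsilon$ and (4) finish the proof. □

### B. Proof of Theorem 2

Each $f_l$ is a difference of two monotone functions with values in $[0,1]$, so its total variation is at most $2$. Hence, for $x_0<x_1<\cdots$,
$$\sum_a\|P_{x_{a+1}}-P_{x_a}\|_1\le2K.\tag{8}$$
For a log-concave design, each $\sqrt{f_l}$ is unimodal with values in $[0,1]$. In that case we also have
$$\sum_ad_H(P_{x_{a+1}},P_{x_a})\le2K.\tag{9}$$

The next lemma is the volume argument of Danzer and Grünbaum [26].

**Lemma 4.** *Let $0<\rho<1$, and let $z_1,\dots,z_M\in\mathbb R^i$ have convex hull $Z$. If $M>\rho^{-i}$, then two of the sets $(1-\rho)z_a+\rho Z$ intersect.*

*Proof.* The claim is clear if $Z$ is a point. Otherwise, measure volume in the affine hull of $Z$. Each of the $M$ sets lies in $Z$ and has at least $\rho^i$ times its volume. □

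For a probability measure $\pi$, write $P_\pi=\int P_x\,d\pi(x)$.

**Lemma 5.** *Let $0<\nu\le1$ and $0\le\rho<1$. For every $K$-level design there are points $x,x'\in[-\frac12,\frac12]$ and probability measures $\pi,\pi'$ on that interval such that $|x-x'|\ge c_K\Delta_k(\nu,\rho)$ and*
$$d_H^2\big((1-\rho)P_x+\rho P_\pi,\ (1-\rho)P_{x'}+\rho P_{\pi'}\big)\le\nu.$$

*Proof.* By (4), it suffices to obtain $2K^3\nu$ on the right. Choose $i\in\{0,\dots,k\}$ such that $\Delta_j=\rho^j$ for $1\le j\le i$ and $\Delta_j^2=\nu\Delta_{j-1}$ for $j>i$.

Take $M=\lceil3\cdot2^kK\cdot K!/\Delta_k\rceil$ equally spaced points spanning $[-\frac12,\frac12]$. Any two are at distance at least $c_K\Delta_k$. At least $M/K!$ of them give the same ordering of the level probabilities. Keep these points, and rename the probabilities so that
$$p_0(x)\ge p_1(x)\ge\dots\ge p_k(x).$$

The *type* of $x$ is the largest $j>i$ with $p_j(x)>\Delta_{j-1}$. If there is no such $j$, the type is $i$. The *label* of a point of type $j$ is the vector
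$$\big(\lfloor\sqrt{p_l(x)/\nu}\rfloor\big)_{l>j}.$$
For $l>j$ we have $p_l(x)\le\Delta_{l-1}$. Coordinate $l$ of the label therefore takes at most $2\sqrt{\Delta_{l-1}/\nu}=2\Delta_{l-1}/\Delta_l$ values, and type $j$ has at most $2^k\Delta_j/\Delta_k$ labels.

There are at most $K$ types. So for some $j$ there is a set $X$ of at least $3/\Delta_j$ points of type $j$ with a common label. The label confines each $p_l$ with $l>j$ to an interval. Any two mixtures $q,q'$ of the laws $P_x$, $x\in X$, therefore satisfy
$$\big(\sqrt{q_l}-\sqrt{q'_l}\big)^2\le\nu\qquad(l>j).\tag{10}$$

*Case $j>i$.* The set $X$ has at least $2/\Delta_j$ consecutive pairs. By (8), one of them satisfies $\|P_x-P_{x'}\|_1\le K\Delta_j$. Since $p_l(x)>\Delta_{j-1}$ for $l\le j$,
$$\sum_{l\le j}\big(\sqrt{p_l(x)}-\sqrt{p_l(x')}\big)^2\le\frac{K^2\Delta_j^2}{\Delta_{j-1}}=K^2\nu.$$
Take $\pi$ and $\pi'$ to be the point masses at $x$ and $x'$, and add (10).

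*Case $j=i$.* If $i\ge1$, apply Lemma 4 to the vectors $(p_1(x),\dots,p_i(x))$, $x\in X$. It gives $x\ne x'$ and measures $\pi,\pi'$ on $X$ for which the two mixtures $q,q'$ in the statement agree in coordinates $1,\dots,i$. If $i=0$, take any two points of $X$ and their point masses.

By (10), $|q_0-q_0'|\le\sum_{l>i}|q_l-q_l'|\le2k\sqrt\nu$. Since $q_0,q_0'\ge1/K$, we get $(\sqrt{q_0}-\sqrt{q'_0})^2\le K^3\nu$. Adding (10) completes the proof. □

**The block prior.** By transposing if necessary, assume that $n=n_2$. Fix points $x,x'$ and integers $q,\ell$ with $q\ell\le n$. Split the first $q\ell$ lateral slices into $q$ blocks of $\ell$ identical slices, and set the remaining slices to zero. Such a tensor has tubal rank at most $q$.

The entries in the blocks are called *active*. They form groups of $\ell$ entries that are forced to be equal. Give each group the value $x$ or $x'$, independently and with equal probabilities.

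Suppose that different groups are observed independently, and that the two possible laws of a group's observations are at total variation distance at most $\tau$. The two-point testing bound then gives, for every estimator and every active entry,
$$\mathbb P\big(|\hat{\mathcal L}_e-\mathcal L_e|\ge|x-x'|/2\big)\ge(1-\tau)/2.\tag{11}$$

*Proof of Theorem 2.* Take $q=r$ and $\ell=\lceil8\eta n/r\rceil\le9\eta n/r$. There are between $8\eta N$ and $9\eta N$ active entries. Put
$$\nu_0=\frac1{100\ell W}\ge\frac\nu{900}.$$
Put $\rho_0=\rho/90$ if $W=1$, and $\rho_0=0$ otherwise. In the latter case $\rho^2\le\nu$, so $\Delta_k(\nu,\rho)=\Delta_k(\nu,0)$. In both cases, Lemma 5 for $(\nu_0,\rho_0)$ and (4) give $|x-x'|\ge c_K\Delta_k(\nu,\rho)$.

Draw $\mathcal L$ from the block prior. Independently with probability $\rho_0$, replace each active entry by a draw from $\pi$ if its value is $x$, or from $\pi'$ if its value is $x'$. This defines $\mathcal C$, with $\|\mathcal C\|_\infty\le1$ and $\mathbb E\|\mathcal C\|_0\le s/10$. Hence $\mathbb P(\|\mathcal C\|_0>s)\le1/10$.

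By (1), inequality (11) holds with $\tau=1/10$. Let $F$ be the fraction of active entries with error at least $|x-x'|/2$. Then $\mathbb EF\ge0.45$, so
$$\mathbb P(F>1/8)\ge\frac{0.45-1/8}{7/8}>0.35.$$
Thus, with probability at least $1/4$, both $(\mathcal L,\mathcal C)\in\mathbb K_{r,s}$ and $\mathrm{err}_\eta\ge|x-x'|/2$. Some fixed pair in $\mathbb K_{r,s}$ therefore has the required failure probability.

For a log-concave design, apply (9) to the grid of spacing $1/\lceil2K/\sqrt{\nu_0}\rceil$ on $[-\frac12,\frac12]$. It gives points with $|x-x'|\ge c\sqrt\nu/K$ and $d_H^2(P_x,P_{x'})\le\nu_0$. Repeat the argument with $\mathcal C=0$. □

### C. Proof of Theorem 3

**Upper bound.** Let $\mathcal X=\mathcal L+\mathcal C$ and $\nu=A\log(2nW)/W$. We first show that
$$\hat{\mathcal X}=\mathcal X+\mathcal Z+\mathcal R,\tag{12}$$
where the entries of $\mathcal Z$ are independent, centered and bounded by some $\varepsilon\le C_K\nu^\beta$, and where $\mathbb E\mathcal R_e^2\le C\varepsilon^2/n$.

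If $\nu>2^{-2^k}$, the one-bit estimate of Section V-A is unbiased. Then (12) holds with $\varepsilon=4$ and $\mathcal R=0$.

Otherwise take $\varepsilon$ and $V$ from Lemma 1. Let $G_e$ be the event that $\max_j|\bar b_j-B_j(\mathcal X_e)|<1/2$. Chernoff's method and (5), with parameter $1/(4V)$, give
$$\mathbb P(G_e^c)\le2k\,e^{-W/(16V)}.$$
Choose $A\ge2$, depending only on $K$, so that $V\le W$ and this probability is at most $(2nW)^{-4}$.

On $G_e$ a point $\tilde x$ exists, and by property (iii) it lies in the cell of $\mathcal X_e$. By property (ii), on $G_e$,
$$\hat{\mathcal X}_e-\mathcal X_e=\xi_e:=\pm\varepsilon\big(\bar b_k-B_k(\mathcal X_e)\big).$$
The sign is that of the slope on the true cell and is not random. Thus $\mathbb E\xi_e=0$. Also $|\xi_e|\le3W$ always, and $|\xi_e|\le\varepsilon/2$ on $G_e$.

Define $\mathcal Z_e=\xi_e\mathbb 1_{G_e}-\mathbb E[\xi_e\mathbb 1_{G_e}]$, which is bounded by $\varepsilon$. The remainder is
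$$\mathcal R_e=(\hat{\mathcal X}_e-\mathcal X_e)\mathbb 1_{G_e^c}-\mathbb E[\xi_e\mathbb 1_{G_e^c}].$$
Since $|\hat{\mathcal X}_e-\mathcal X_e|\le7$ and $\varepsilon\ge6\nu\ge1/W$, we obtain $\mathbb E\mathcal R_e^2\le C/(nW^2)\le C\varepsilon^2/n$. This proves (12).

Let $\bar Z^{(a)}$, $a\in[n_3]$, be the Fourier slices of $\mathcal Z$. By Hoeffding's lemma, the real part of each slice has independent centered entries with sub-Gaussian norm at most $C\varepsilon$. The same holds for the imaginary part. The standard spectral norm bound [31, Theorem 4.4.5] gives
$$\mathbb E\|\bar Z^{(a)}\|^2\le C\varepsilon^2(n_1+n_2).$$

The Fourier slices of $\mathcal E=\hat{\mathcal L}-\mathcal L$ have rank at most $2r$. Optimality of the truncated t-SVD gives
$$\|\mathcal E\|_F^2\le2\langle\mathcal Z+\mathcal C+\mathcal R,\mathcal E\rangle\le2\Big[\Big(2r\sum_a\|\bar Z^{(a)}\|^2\Big)^{1/2}+\|\mathcal C+\mathcal R\|_F\Big]\|\mathcal E\|_F.$$
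Therefore $\mathbb E\|\mathcal E\|_F^2\le C(\varepsilon^2rN/n+s)$, as claimed.

**Lower bound.** Apply Lemma 5 with $(1/(4W),0)$, and use the block prior with $q=r$, $\ell=1$ and $\mathcal C=0$. Then (11) holds with $\tau=1/2$ on $rN/n$ entries, and $|x-x'|\ge c_KW^{-\beta}$. This gives the first term.

For the second term, let $s\ge1$. There is a zero-one tensor $\mathcal L'$ of tubal rank one with between $s/2$ and $s$ ones. If $s\le n_1n_3$, use part of one lateral slice. Otherwise use $\lfloor s/(n_1n_3)\rfloor$ full lateral slices. The pairs $(0,0)$ and $(\mathcal L',-\mathcal L')$ produce identically distributed observations, so one of them has $\mathbb E\|\hat{\mathcal L}-\mathcal L\|_F^2\ge s/8$. The larger of the two lower bounds is at least half their sum. □

### D. Proof of Theorem 4

**Part (i).** Take $\omega_l=10l$ for $l\in[k]$. To draw the dither, choose $J$ uniformly in $[k]$ and then $t$ uniformly in $[m^J]$. Put $\tau=2t/m^J-1$ if $t<m^J$, and $\tau=3$ otherwise. The dither is $\omega_J-\tau$.

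For $|x|\le2$, the output is $J+1$ if $x>\tau$, and $J$ otherwise. Let $F_j(x)=\mathbb P(\tau<x\mid J=j)$, $F_0=0$ and $G_j=F_j-F_{j-1}$. Then
$$P_x(j)=\frac{1-G_j(x)}k\qquad(j\in[k]).$$
So $c_j(y)=1-k\mathbb 1\{y=j\}$ has mean $G_j(x)$. It satisfies $|c_j|\le k$ and $\mathbb Ec_j^2\le2k$.

Partition $[-1,1]$ into $M=m^k$ equal intervals, closed on the right, with $-1$ included in the first. Number them from $0$ to $M-1$. Then $m^jG_j(x)$ is the $j$-th base-$m$ digit of the number of the interval containing $x$. Inputs outside $[-1,1]$ behave like the nearer end interval. In particular,
$$0\le G_j(x)\le R_j:=(m-1)m^{-j}\qquad(|x|\le2).$$

For distinct midpoints $u,u'$, let $j$ be the first digit at which their intervals differ, and put $\Gamma=G_j(u')-G_j(u)$. Then $m^{-j}\le|\Gamma|\le1$ and
$$|u-u'|\le2(|\Gamma|+m^{-j})\le4|\Gamma|.$$
Define $\varphi_{u,u}=0$ and the antisymmetric tests
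$$\varphi_{u,u'}(y)=\Gamma\Big(c_j(y)-(1-\rho)\frac{G_j(u)+G_j(u')}2-\frac{\rho R_j}2\Big).$$

Suppose that $[\mathcal L]_e=u$. Averaging over the corruption and the dither gives $\mathbb Ec_j=(1-\rho)G_j(u)+\rho\zeta$ for some $\zeta\in[0,R_j]$. Put $\gamma=1-m\rho$. Since $R_j\le(m-1)|\Gamma|$,
$$\mathbb E\varphi_{u,u'}\le-\frac{(1-\rho)\Gamma^2}2+\frac{\rho|\Gamma|R_j}2\le-\frac{\gamma\Gamma^2}2.$$
With $\lambda=\gamma/(8k)$, inequality (5) gives
$$\log\mathbb Ee^{\lambda\varphi_{u,u'}}\le-\frac{\lambda\gamma\Gamma^2}4\le-\frac{\lambda\gamma(u-u')^2}{64}.$$

The observations are independent across entries. Apply Lemmas 2 and 3 with $S^*=[\mathcal L]$, $\theta=0$, and
$$\Phi(S,S')=\lambda\sum_e\varphi_{S_e,S'_e}(\mathcal Y_e),\qquad\Lambda(S')=\frac{\lambda\gamma}{64}\|S'-S^*\|_F^2.$$
With probability at least $1-e^{-d}$ we get $\|\hat S-S^*\|_F^2\le CkH/\gamma^2$. Since $\|S^*-\mathcal L\|_\infty\le m^{-k}$, part (i) follows.

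**Part (ii).** Take $\lfloor\rho^{-k}\rfloor+1$ equally spaced points spanning $[-1,1]$. Their laws lie in a simplex of dimension $k$. By Lemma 4, there are two of these points, with $|x-x'|\ge2\rho^k$, and measures $\pi,\pi'$ on $[-1,1]$ such that
$$(1-\rho)P_x+\rho P_\pi=(1-\rho)P_{x'}+\rho P_{\pi'}.$$
Consider the constant tensors with values $x$ and $x'$. Replace each entry independently, with probability $\rho$, by a draw from $\pi$ or $\pi'$ respectively. The two observation laws coincide. By the triangle inequality, one of the two expected errors is at least $|x-x'|/2$. □

If one also requires $\|\mathcal C\|_\infty\le\alpha$, the same argument on $[-\frac12,\frac12]$ gives half of this lower bound.

### E. Proof of Theorem 5

The comparison matrix $(\mathbb 1\{v<u\})_{u,v}$ is known to have polylogarithmic approximate rank [27]. The next lemma proves a version of this fact and realizes it with rare quantization levels.

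**Lemma 6.** *Let $M=2^\kappa\ge2$ and $\gamma\in(0,1]$. There are a design with at most $C\kappa^3/\gamma^2$ levels and a score $\psi(y,\hat x)$ such that, for all $x,\hat x\in[-2,2]$,*
$$|\psi|\le7M\kappa,\qquad\mathbb E_{P_x}\psi^2\le50M\kappa^2,\qquad|\mathbb E_{P_x}\psi|\le1+\gamma/2.$$
*Moreover, $|\mathbb E_{P_x}\psi(\cdot,\hat x)-\operatorname{sign}(\hat x-x)|\le\gamma/2$ whenever $|\hat x-x|\ge6/M$.*

*Proof.* Identify $v\in[M]$ with the $\kappa$ binary digits of $v-1$, most significant first. Draw $j$ uniformly from $[\kappa]$, and draw independent uniform signs $\xi(w)$ for all binary strings $w$ of length $j$. Put
$$\chi(v)=\xi(v_1\cdots v_j),\qquad c(u)=\kappa\,u_j\,\xi(u_1\cdots u_{j-1}0).$$
Then $|c(u)|\le\kappa$ and $\mathbb E[c(u)\chi(v)]=\mathbb 1\{v<u\}$.

Take $p=\lceil C\kappa^3/\gamma^2\rceil$ independent copies $(c_l,\chi_l)$. By Hoeffding's inequality and a union bound, with probability at least $1/2$,
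$$\Big|\frac1p\sum_{l=1}^pc_l(u)\chi_l(v)-\mathbb 1\{v<u\}\Big|\le\frac\gamma4\quad\text{for all }u,v\in[M].\tag{13}$$
This condition can be checked directly. Fix a realization that satisfies it.

Use the variable $z=M(x+3)/6$, and let $v(x)=\lceil z\rceil$. The boundaries are $4Ml-1$ and $4Ml$ for $l\in[p]$. To draw the dither, choose $(l,t)$ uniformly in $[p]\times[M]$. The dither is $4Ml-t$ if $\chi_l(t)=1$, and zero otherwise. The narrow level $2l$ then has probability
$$P_x(2l)=\frac{1+\chi_l(v(x))}{2pM}.$$

With $u=v(\hat x)$, define
$$\psi(y,\hat x)=2\sum_{l=1}^pc_l(u)\Big(2M\,\mathbb 1\{y=2l\}-\frac1p\Big)-1.$$
By (13), its mean is within $\gamma/2$ of $2\cdot\mathbb 1\{v(x)<u\}-1$. This proves both claims about the mean.

We have $|\psi|\le4M\kappa\,\mathbb 1\{y\text{ even}\}+3\kappa$, and an even level has probability at most $1/M$. The other two bounds follow. □

*Proof of Theorem 5(i).* If $\mu_0<4$, the estimate zero satisfies the bound. Otherwise $n\ge8$, $\kappa\le\log_2d$, and
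$$\lambda|\psi_e|\le\sqrt{M\log d/n}\le n^{-1/3}\le1/2.$$

**Drift.** The prediction $\hat x_e$ depends only on earlier entries, so it is independent of $\mathcal Y_e$. Condition on those entries, and put $h=6/M$. There are three cases.

- If $|\hat x_e|>1$, then $\psi_e(\hat x_e-\mathcal L_e)\ge|\hat{\mathcal L}_e-\mathcal L_e|$.
- If $|\hat x_e|\le1$ and $|\hat x_e-\mathcal L_e|\ge h$, the conditional mean of $\psi_e\operatorname{sign}(\hat x_e-\mathcal L_e)$ is at least $(1-\rho)-\rho-\gamma/2=\gamma/2$.
- Otherwise, the conditional mean of $\psi_e(\hat x_e-\mathcal L_e)$ is at least $-3h/2$.

Summing over the entries gives
$$\mathbb E\sum_e\psi_e(\hat x_e-\mathcal L_e)\ge\frac\gamma2\,\mathbb E\|\hat{\mathcal L}-\mathcal L\|_1-2hN.\tag{14}$$

**Regret.** Let $\boldsymbol B=\mathrm{bcirc}(\mathcal L)$. The matrix
$$\frac1{2n_3R}\begin{bmatrix}(\boldsymbol B\boldsymbol B^T)^{1/2}&\boldsymbol B\\ \boldsymbol B^T&(\boldsymbol B^T\boldsymbol B)^{1/2}\end{bmatrix}$$
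is positive semidefinite and has trace $\|\mathcal L\|_*/R\le1$. Add a nonnegative multiple of the identity to obtain a matrix $\boldsymbol P^*$ of trace one. Since $\boldsymbol H_e$ has trace zero, $R\langle\boldsymbol P^*,\boldsymbol H_e\rangle=\mathcal L_e$.

We have $\|\boldsymbol H_e\|=1$, and $e^{u-u^2}\le1+u$ for $|u|\le1/2$. By the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, each update multiplies $\operatorname{tr}e^{\boldsymbol S}$ by at most $1-\lambda\psi_e\hat x_e/R$. The final matrix therefore satisfies
$$\langle\boldsymbol P^*,\boldsymbol S\rangle\le\log\operatorname{tr}e^{\boldsymbol S}\le\log d-\frac\lambda R\sum_e\psi_e\hat x_e.$$
Substituting the definition of $\boldsymbol S$ gives
$$\sum_e\psi_e(\hat x_e-\mathcal L_e)\le\frac{R\log d}\lambda+R\lambda\sum_e\psi_e^2\langle\boldsymbol P^*,\boldsymbol H_e^2\rangle.$$

Now $\mathbb E\psi_e^2\le V$ and $\sum_e\boldsymbol H_e^2=\operatorname{diag}(n_2n_3I,\,n_1n_3I)\preceq(N/n)I$. The right side thus has expectation at most $2N\sqrt{Vr\log d/n}$. Combining this with (14) and $\mu_0/2<M\le\mu_0$, we get
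$$\frac{\mathbb E\|\hat{\mathcal L}-\mathcal L\|_1}N\le\frac C\gamma\Big(\frac1M+\sqrt{\frac{Mr\log^3d}n}\Big)\le\frac{C}{\gamma\mu_0}.\qquad□$$

*Proof of Theorem 5(ii).* Let $\delta_0=(r/(16Kn))^{1/3}$ and $\delta=1/\lceil1/\delta_0\rceil$. By (8), there are points $x$ and $x'=x+\delta$ in $[-\frac12,\frac12]$ with $\mathrm{TV}(P_x,P_{x'})\le K\delta$.

Put $\ell=\lfloor1/(2K\delta)\rfloor$. The assumption $2K^2r\le n$ gives $1\le\ell\le n$. Use the block prior with $q=\lfloor n/\ell\rfloor$. At least half of the entries are active, and $\delta^2q\le4K\delta^3n\le r/4$.

Each tensor in the prior is $x$ times the indicator of the active entries, plus $\delta$ times a zero-one tensor of tubal rank at most $q$. The indicator has tubal rank one. Hence
$$\|\mathcal L\|_*\le\tfrac12\sqrt N+\delta\sqrt{qN}\le\sqrt{rN}.$$
By (1), inequality (11) holds with $\tau=1/2$. The mean absolute error is therefore at least $\delta/16$.

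For a log-concave design, take instead $\delta_0=(r/(128K^2n))^{1/4}$, define $\delta$ as before, and put $\ell=\lfloor1/(16K^2\delta^2)\rfloor$. By (9), there is a pair at distance $\delta$ with $d_H(P_x,P_{x'})\le2K\delta$. Again $1\le\ell\le n$ and $\delta^2q\le32K^2\delta^4n\le r/4$, and (11) holds with $\tau=1/2$. The error is at least $\delta/16$. □

## References

[1] J. Wang, J. Hou, and Y. C. Eldar, "Tensor robust principal component analysis from multi-level quantized observations," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, no. 3, 2011.

[3] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan, "Tensor robust principal component analysis with a new tensor nuclear norm," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, no. 4, 2020.

[4] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," *Inf. Inference*, vol. 3, no. 3, 2014.

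[5] A. S. Lan, C. Studer, and R. G. Baraniuk, "Matrix recovery from quantized and corrupted measurements," in *Proc. ICASSP*, 2014.

[6] P. Gao, R. Wang, M. Wang, and J. H. Chow, "Low-rank matrix recovery from noisy, quantized, and erroneous measurements," *IEEE Trans. Signal Process.*, vol. 66, no. 11, 2018.

[7] S. A. Bhaskar, "Probabilistic low-rank matrix completion from quantized measurements," *J. Mach. Learn. Res.*, vol. 17, 2016.

[8] C. Lee and M. Wang, "Tensor denoising and completion based on ordinal observations," in *Proc. ICML*, 2020.

[9] R. Wang, M. Wang, and J. Xiong, "Tensor recovery from noisy and multi-level quantized measurements," arXiv:1912.02588.

[10] J. Chen, M. K. Ng, and D. Wang, "Quantizing heavy-tailed data in statistical estimation: (Near) minimax rates, covariate quantization, and uniform recovery," arXiv:2212.14562.

[11] H. Chen and P. K. Varshney, "Performance limit for distributed estimation systems with identical one-bit quantizers," *IEEE Trans. Signal Process.*, vol. 58, 2010.

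[12] S. Kar, H. Chen, and P. K. Varshney, "Optimal identical binary quantizer design for distributed estimation," arXiv:1205.6907.

[13] A. Vempaty, H. He, B. Chen, and P. K. Varshney, "On quantizer design for distributed Bayesian estimation in sensor networks," arXiv:1407.7152.

[14] P. Abdalla and J. Chen, "Robust mean estimation under quantization," arXiv:2601.07074.

[15] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," *IEEE Trans. Inf. Theory*, 2025.

[16] I. Diakonikolas, G. Iakovidis, D. M. Kane, and S. Liu, "Sample complexity bounds for robust mean estimation with mean-shift contamination," arXiv:2602.22130.

[17] S. Rangan and V. K. Goyal, "Recursive consistent estimation with bounded noise," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[18] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

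[19] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, vol. 37, 1949.

[20] T. T. Cai and H. Wei, "Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms," *J. Mach. Learn. Res.*, vol. 25, 2024.

[21] M. E. Kilmer and C. D. Martin, "Factorization strategies for third-order tensors," *Linear Algebra Appl.*, vol. 435, 2011.

[22] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, 2006.

[23] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[24] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

[25] N. Srebro, N. Alon, and T. Jaakkola, "Generalization error bounds for collaborative prediction with low-rank matrices," in *Proc. NIPS*, 2004.

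[26] L. Danzer and B. Grünbaum, "Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee," *Math. Z.*, vol. 79, 1962.

[27] N. Alon, T. Lee, A. Shraibman, and S. Vempala, "The approximate rank of a matrix and its algorithmic applications," in *Proc. STOC*, 2013.

[28] E. Hazan, S. Kale, and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," in *Proc. COLT*, 2012.

[29] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," in *Proc. COLT*, 2018.

[30] S. Chen, F. Koehler, A. Moitra, and M. Yau, "Classification under misspecification: Halfspaces, generalized linear models, and evolvability," in *Proc. NeurIPS*, 2020.

[31] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
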